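\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Layers}{\Hom_{\Aut(G)}((\R^n)^{\otimes k},(\R^n)^{\otimes l})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Graph Automorphism Group Equivariant Layers\\ from Induced Subgraphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a graph $G$ on $n$ vertices, the $\Aut(G)$-equivariant linear layers between tensor powers of $\R^n$ are spanned by matrices that count homomorphisms from bilabelled graphs to $G$. \citet{pck} derive this theorem from results that rest on Tannaka--Krein duality. It can also be obtained by inverting a sum over quotient graphs. We give a short, self-contained proof that uses neither method. Given a non-zero equivariant matrix, one maximal choice produces a homomorphism matrix that is not orthogonal to it. The argument also strengthens the theorem, since the only graphs that it needs are induced subgraphs of $G$.
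\end{abstract}

\section{Introduction}

Data such as sensor readings or traffic flows often sit on one fixed graph $G$. A neural network for such data should respect the automorphism group $\Aut(G)$, and building one requires a description of the linear layers that commute with this group. For the full symmetric group $S_n$, the layers between tensor powers of $\R^n$ have an orbit basis \citep{maron} and a diagram basis \citep{godfrey}. The main theorem of \citet{pck} extends the diagram description to every graph: the $\Aut(G)$-equivariant layers are exactly the linear combinations of the $G$-homomorphism matrices of bilabelled graphs.

In this paper, we give a simpler proof of that theorem. We sort the endomorphisms of $G$ according to which vertices they make equal and which they make adjacent. A non-zero equivariant matrix assigns a number to each class, and a maximal class with a non-zero number gives the bilabelled graph that we need.

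We know of three earlier approaches. The first is that of \citet{pck}, who follow \citet[Theorem 8.5]{mr}. It takes a generating set for the category of equivariant maps, which \citet{chassaniol} obtained through Tannaka--Krein duality. It then matches this with a generating set for the category of bilabelled graphs by means of a monoidal functor.

The second is due to \citet[Lemma 2.5]{lovasz06}, who proved the corresponding statement for weighted graphs without twin vertices. He shows that the span is an algebra, decomposes it into idempotents, and proves by extending tuples that homomorphism counts separate orbits. \citet{grv} and \citet{cg} allow more general weights, the latter using Vandermonde interpolation.

The third is the simplest known to us. It goes back to \citet{lovasz67}, and its bilabelled form can be extracted from the more general results of \citet[Section 4, especially Propositions 4.6 and 4.9]{gromada}. One introduces a second family of matrices that count injective homomorphisms, constructs the quotient of a bilabelled graph by each partition of its vertices, and expands each homomorphism matrix over these quotients. The expansion is then inverted, by induction, M\"obius inversion or inclusion--exclusion. Finally, the injective matrices of $G$ itself are identified with sums over orbits.

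Our proof keeps the idea behind the third approach, which is Lov\'asz's, of ordering maps by how much they collapse. It does without the second family of matrices, the quotient graphs and the inversion. Two other classical ideas appear in it. Describing automorphisms by a tuple that lists every vertex goes back to \citet{krasner} and is used by \citet{lovasz06}. Reading a list of equalities and adjacencies as a homomorphism condition is standard in database theory \citep{cm}. To the best of our knowledge, neither the resulting proof nor its restriction to induced subgraphs has appeared before.

Our contributions are the following.
\begin{enumerate}
\item We prove the characterisation for every graph, with loops and twins allowed, and for all tensor orders. The only outside fact that we use is that a proper subspace of a Euclidean space has a non-zero orthogonal vector.
\item The same proof gives a finite spanning set, which comes from the subgraphs of $G$ induced on the images of its endomorphisms.
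\item We show that this set specialises to both the orbit basis and the diagram basis for $S_n$.
\end{enumerate}

\textit{Notation}: We write $[n]=\{1,\dots,n\}$, and $k,l$ are non-negative integers. Functions act on tuples entry by entry, and $[n]^0$ consists of the empty tuple.

\section{Graph Theory Background}

\begin{definition}
A \textbf{graph} $H$ is a finite set $V(H)$ with a symmetric relation $\sim$, called adjacency. Loops $u\sim u$ are allowed. For $U\subseteq V(H)$, the \textbf{induced subgraph} $H[U]$ is the set $U$ with the restriction of this relation.
\end{definition}

Throughout, $G$ is a fixed graph with vertex set $[n]$.

\begin{definition}
A \textbf{homomorphism} $\psi:H\to G$ is a function $V(H)\to[n]$ for which $u\sim v$ implies $\psi(u)\sim\psi(v)$. The homomorphisms $G\to G$ are the \textbf{endomorphisms} of $G$, and they form the set $\End(G)$. An \textbf{automorphism} is a permutation $\sigma$ of $[n]$ for which $u\sim v$ if and only if $\sigma(u)\sim\sigma(v)$. The automorphisms form the group $\Aut(G)$.
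\end{definition}

\begin{remark}
\citet{pck} define an automorphism to be a bijective endomorphism. This is equivalent, because the inverse of a permutation of $[n]$ is one of its positive powers.
\end{remark}

\section{Equivariant Linear Layer Functions}

The space $(\R^n)^{\otimes k}$ has the standard basis $e_J=e_{j_1}\otimes\dots\otimes e_{j_k}$, where $J\in[n]^k$. An automorphism $\sigma$ acts on it by $\rho_k(\sigma)e_J=e_{\sigma(J)}$. We identify a linear map $W:(\R^n)^{\otimes k}\to(\R^n)^{\otimes l}$ with its matrix $(W_{I,J})$, where $I\in[n]^l$ and $J\in[n]^k$.

\begin{definition}
The map $W$ is \textbf{equivariant} if $W\rho_k(\sigma)=\rho_l(\sigma)W$ for every $\sigma\in\Aut(G)$. These maps form the vector space $\Layers$.
\end{definition}

Comparing the $(\sigma(I),J)$-entries of the two sides shows that $W$ is equivariant if and only if
\begin{equation}\label{sharing}
W_{\sigma(I),\sigma(J)}=W_{I,J}\qquad\text{for all $\sigma\in\Aut(G)$ and all $I,J$.}
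\end{equation}
This is the usual parameter sharing condition \citep{ravanbakhsh}. We use the inner product $\langle W,X\rangle=\sum_{I,J}W_{I,J}X_{I,J}$ on matrices.

\section{Characterisation Result using Induced Subgraphs}

\subsection{Bilabelled Graphs and Their Matrices}

The following notions come from \citet{mr}.

\begin{definition}
A $(k,l)$\textbf{--bilabelled graph} $\bm H=(H,\bm k,\bm l)$ consists of a graph $H$ and tuples $\bm k\in V(H)^k$ and $\bm l\in V(H)^l$, in which vertices may repeat. Its $G$\textbf{-homomorphism matrix} is the $n^l\times n^k$ matrix $X^G_{\bm H}$ with entries
\[
(X^G_{\bm H})_{I,J}=\#\{\text{homomorphisms }\psi:H\to G \text{ with } \psi(\bm l)=I \text{ and } \psi(\bm k)=J\}.
\]
\end{definition}

Renaming the vertices of $\bm H$ does not change this matrix, so it depends only on the isomorphism class of $\bm H$. For any $n^l\times n^k$ matrix $W$, the definition gives
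\begin{equation}\label{pairing}
\langle W,X^G_{\bm H}\rangle=\sum_{\psi:H\to G}W_{\psi(\bm l),\psi(\bm k)},
\end{equation}
where the sum is over all homomorphisms.

\begin{definition}
Let $\mathcal I_G(k,l)$ be the finite set of $(k,l)$--bilabelled graphs $(G[U],\bm k,\bm l)$ in which $U=f([n])$ for some $f\in\End(G)$.
\end{definition}

\subsection{The Pattern of an Endomorphism}

\begin{definition}
The \textbf{pattern} of $\phi\in\End(G)$ is the set of formal statements about vertices $u,v\in[n]$ that hold after $\phi$ is applied:
\[
P(\phi)=\{\text{``$u=v$''} : \phi(u)=\phi(v)\}\;\cup\;\{\text{``$u\sim v$''} : \phi(u)\sim\phi(v)\}.
\]
\end{definition}

In logic, this information is known as the atomic type of the tuple $(\phi(1),\dots,\phi(n))$. The next lemma restates the definitions of automorphism and homomorphism in these terms.

\begin{lemma}\label{patterns}
Let $\phi,f\in\End(G)$, and let $U=f([n])$.
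\begin{enumerate}
\item[(a)] $P(\phi)=P(\id)$ if and only if $\phi\in\Aut(G)$.
\item[(b)] The map $\psi\mapsto\psi\circ f$ is a bijection from the homomorphisms $G[U]\to G$ to the endomorphisms whose pattern contains $P(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The equation says that $\phi$ is injective, and hence a permutation of $[n]$, and that $\phi(u)\sim\phi(v)$ exactly when $u\sim v$.

(b) A homomorphism $\psi$ preserves equalities and adjacencies, so $\psi\circ f$ is an endomorphism whose pattern contains $P(f)$. Conversely, let $P(\phi)\supseteq P(f)$. The only possible $\psi$ with $\phi=\psi\circ f$ is given by $\psi(f(u))=\phi(u)$. The equalities in $P(f)$ make it well defined, and the adjacencies in $P(f)$ make it a homomorphism.
\end{proof}

\subsection{A Spanning Set for the Equivariant Layer Functions}

The first assertion below is the main theorem of \citet{pck}, and the second is our strengthening.

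\begin{theorem}\label{main}
For every graph $G$ on $n$ vertices and all $k,l\geq0$, the space $\Layers$ is the span of the matrices $X^G_{\bm H}$, as $\bm H$ ranges over all $(k,l)$--bilabelled graphs up to isomorphism. The matrices with $\bm H\in\mathcal I_G(k,l)$ already span it.
\end{theorem}

\begin{proof}
Every $X^G_{\bm H}$ satisfies \eqref{sharing}, because $\psi\mapsto\sigma\circ\psi$ is a bijection between the homomorphisms counted by its $(I,J)$-entry and those counted by its $(\sigma(I),\sigma(J))$-entry. It therefore suffices to find, for each non-zero equivariant $W$, some $\bm H\in\mathcal I_G(k,l)$ with $\langle W,X^G_{\bm H}\rangle\neq0$.

Fix $I,J$ with $W_{I,J}\neq0$, and define the \emph{total} of a pattern $Q$ to be
\[
t(Q)=\sum_{\phi\in\End(G):\,P(\phi)=Q}W_{\phi(I),\phi(J)}.
\]
By Lemma \ref{patterns}(a) and \eqref{sharing}, we have $t(P(\id))=|\Aut(G)|\,W_{I,J}\neq0$. Hence we can choose a pattern $P(f)$ that is maximal under inclusion among the finitely many patterns with non-zero total. Let $U=f([n])$ and $\bm H=(G[U],f(J),f(I))$. Using \eqref{pairing}, then Lemma \ref{patterns}(b), and then maximality, we get
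\[
\langle W,X^G_{\bm H}\rangle
=\sum_{\psi:G[U]\to G}W_{\psi(f(I)),\psi(f(J))}
=\sum_{Q\supseteq P(f)}t(Q)
=t(P(f))\neq0.\qedhere
\]
\end{proof}

\begin{corollary}
The weight matrices of the $\Aut(G)$-equivariant linear layers from $(\R^n)^{\otimes k}$ to $(\R^n)^{\otimes l}$ are exactly the matrices
\[
W=\sum_{\bm H\in\mathcal I_G(k,l)}\lambda_{\bm H}X^G_{\bm H},\qquad\lambda_{\bm H}\in\R.
\]
The sum has at most $2^n n^{k+l}$ terms.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main}. There are at most $2^n$ sets $U$, and at most $n^{k+l}$ pairs of tuples for each.
\end{proof}

\begin{remark}
The proof never uses the symmetry of adjacency, so it also covers directed graphs. For coloured graphs and other finite relational structures, it is enough to put one kind of statement in the pattern for each relation.
\end{remark}

\begin{remark}
After their theorem, \citet{pck} propose a procedure that selects finitely many bilabelled graphs by adding paths and loops to set partition diagrams. The selected matrices do not always span, as Example \ref{cycles} shows. Their theorem is unaffected, and $\mathcal I_G(k,l)$ is a finite selection that works for every graph.
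\end{remark}

\section{Limitations and Feasibility}

The proof shows that the coefficients $\lambda_{\bm H}$ of a given layer exist, but, unlike M\"obius inversion, it gives no formula for them. The spanning set may be linearly dependent and exponentially large in $n$, and we do not claim that it can be computed efficiently. Finally, like \citet{pck}, we treat unweighted graphs. We do not reprove the weighted theorems cited in the Introduction.

\section{Conclusion}

We proved that homomorphism matrices span the $\Aut(G)$-equivariant linear layers by choosing one maximal pattern with a non-zero total. The proof constructs no graphs other than induced subgraphs of $G$, and so these are enough to build every such layer. It would be useful to have a combinatorial rule that selects a basis from $\mathcal I_G(k,l)$ for an arbitrary graph.

\appendix

\section{Recovery of the Two Bases for the Symmetric Group}

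The loopless complete graph and the edgeless graph on $[n]$ both have automorphism group $S_n$. By \eqref{sharing}, the dimension of the space of layers is the number of $S_n$-orbits on $[n]^l\times[n]^k$. An orbit is determined by which of the $l+k$ positions hold equal entries. Hence the dimension is the number of set partitions of $[l+k]$ with at most $n$ blocks.

If $G$ is complete, then every endomorphism is a permutation, so only $U=[n]$ occurs. The matrix of $(G,J,I)$ is a positive multiple of the indicator matrix of the orbit of $(I,J)$. After rescaling and removing repeats, we obtain the orbit basis of \citet{maron}.

If $G$ is edgeless, then every non-empty $U$ occurs. The tuples of $(G[U],\bm k,\bm l)$ partition the $l+k$ positions according to the vertex that they hold, and exactly the partitions with at most $n$ blocks arise. Suppose that $r$ vertices of $U$ appear in neither tuple. Then the $(I,J)$-entry of the matrix is $n^r$ if $(I,J)$ is constant on every block, and $0$ otherwise. After rescaling, there is one matrix for each partition. These matrices span by Theorem \ref{main}, and so, by the dimension count, they form a basis. It is the diagram basis of \citet{godfrey}.

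\section{Spanning Set Examples}

\begin{example}[An Edge and an Isolated Vertex]
Let $G$ have vertex set $[3]$ and the single edge $\{1,2\}$, and let $k=l=1$. Written as words $\phi(1)\phi(2)\phi(3)$ and grouped by pattern, the endomorphisms are
\[
\{123,\,213\},\qquad\{121,\,212\},\qquad\{122,\,211\}.
\]
Their images are $\{1,2\}$ and $[3]$. Up to scalar multiples, $\mathcal I_G(1,1)$ gives the matrices
\[
\begin{pmatrix}1&0&0\\0&1&0\\0&0&0\end{pmatrix},\quad
\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\quad
\begin{pmatrix}1&1&1\\1&1&1\\0&0&0\end{pmatrix},\quad
\begin{pmatrix}1&1&0\\1&1&0\\1&1&0\end{pmatrix},\quad
\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix}.
\]
They form a basis, since $\Aut(G)$ has five orbits on $[3]^2$.

To see why the proof chooses a maximal pattern, take $W=\operatorname{diag}(1,1,-2)$ and $I=J=(3)$. The three patterns have totals $-4$, $2$ and $2$. These cancel, so the matrix given by $f=\id$ is orthogonal to $W$. The pattern of $f=121$ is maximal. It gives the first matrix above, whose inner product with $W$ is $2$.
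\end{example}

\begin{example}[A Triangle and a Square]\label{cycles}
Let $G$ be the disjoint union of a triangle on $\{1,2,3\}$ and a $4$-cycle on $\{4,5,6,7\}$, and let $k=1$ and $l=0$. There are two vertex orbits, so the space of layers has dimension $2$.

In this case, the procedure of \citet{pck} produces only paths that start at the labelled vertex. Every vertex of $G$ has degree $2$, so a path with $s$ edges has the matrix $2^s(1,1,1,1,1,1,1)$. These matrices span a space of dimension $1$.

Folding the $4$-cycle onto an edge of the triangle is an endomorphism with image $\{1,2,3\}$. Labelling vertex $1$ of this induced subgraph gives $(2,2,2,0,0,0,0)$. Labelling vertex $4$ of $G$ itself gives a vector whose fourth entry is positive, because it counts the identity map. These two members of $\mathcal I_G(1,0)$ therefore give a basis.
\end{example}

\end{document}
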